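# Principal Component Regression with Noisy and Missing Covariates: Minimax Rates without Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Shah and Shen bounded the parameter error of principal component regression (PCR) when a covariate matrix of exact rank $r$ is observed with noise and missing entries, and exactly $r$ components are kept. We prove a bound that requires neither low rank nor an eigengap, and that sharpens theirs when the rank is low. We then prove a minimax lower bound for arbitrary prescribed decay of the singular values and of the model parameter. Under their noise model, the two bounds agree up to constants when the observation probability is bounded below. Under the weaker noise condition that suffices for our upper bound, they also agree as this probability vanishes. The rate contains a confounding term caused by the unknown correlation of the noise. For polynomially decaying spectra, this term can exceed all others by a polynomial factor.

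## 1. Introduction

We study linear regression when the covariates are seen only through noise and a random mask. The data are $n$ pairs

$$
y_i=\langle x_i,\beta^*\rangle+\varepsilon_i,\qquad z_i=(x_i+w_i)\circ\pi_i. \tag{1}
$$

The covariates $x_i\in\mathbb R^p$ are deterministic and form the rows of a matrix $X$. Each coordinate of the mask $\pi_i\in\{0,1\}^p$ equals one with probability $\rho$. The law of the noise $w_i$ is unknown, may change with $i$, and may have dependent coordinates.

PCR regresses $y$ on the leading $k$ principal components of the observed covariates. The main theorem of Agarwal, Shah and Shen [1, Theorem 4.1] shows that PCR recovers the minimum-norm parameter when $X$ has low rank $r$ and $k=r$. Their concluding section leaves the approximately low-rank case open and suggests that soft thresholding may suit it better. We address two questions: (1) How accurate is PCR when the spectrum of $X$ is arbitrary? (2) Can another estimator do better?

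### 1.1. Contributions

Theorem 4.1 bounds the error of PCR for every bounded $X$ and every truncation point above the noise level. The truncation may cut through a cluster of equal singular values. The bound involves neither a condition number nor $\|\beta^*\|_1$, and its expectation form has no logarithms.

Theorem 4.2 gives the corresponding lower bound. We group problems by their singular values, rounded to powers of two, and by the tails of $\beta^*$ in the singular basis. Under two side conditions, neither of which limits how fast or how irregularly these sequences decay, we find the minimax risk of each class up to constants. PCR attains it when $n\ge p$ or when the norms $\|w_i\|$ concentrate. A hollowed version of PCR attains it otherwise.

One gap remains. Under the exact noise model of [1] with $\rho\to0$, one of the four terms in our upper bound exceeds its counterpart in the lower bound by a factor $\rho^{-2}$.

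### 1.2. Key comparisons

*Assumptions.* The parameter bounds that followed [1] retain exact low rank and $k=r$. These include the journal version [2], the bound of Agarwal, Harris, Whitehouse and Wu [3], which replaces $\|\beta^*\|_1$ by a condition number, and Lemma S6 of Shen [4]. A later arXiv revision of [1] proves a constant lower bound when the signal-to-noise ratio is bounded. Approximately low-rank designs are analyzed in [5, 6, 7], without matching lower bounds for the parameter error as far as we know.

*Targets.* Dang, Patil and Rinaldo [8] obtain sharp rates for decaying spectra under measurement error. They study prediction from noisy covariates, with Gaussian random design, isotropic Gaussian noise, $n\asymp p$ and no missing data. Our target is the latent parameter of a fixed design, and our confounding term comes from noise that need not be isotropic.

**Table 1.** Comparison with the closest results.

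| Literature | Spectrum | Covariate noise | Missing data | Guarantee |
|---|---|---|---|---|
| [1, 2] | rank $r$, $k=r$ | unknown, dependent | yes | upper bound for $\beta^*$ |
| [3] | rank $r$, $k=r$ | unknown, dependent | no | upper bound for $\beta^*$ |
| [8] | regular decay | isotropic Gaussian | no | minimax prediction rate |
| This work | arbitrary | unknown, dependent | yes | minimax rate for $\beta^*$ |

### 1.3. PCR literature and sources of techniques

For clean covariates, Kim et al. [9] show that PCR dominates monotone spectral filters, and Zhao [10] studies the bias caused by an inflated sample Gram matrix. Model (1) is also related to inverse problems with a noisy operator [11, 12, 13].

Our perturbation arguments use Sylvester equations, following Davis and Kahan [14], and treat the two sides of the noise matrix separately, following Cai and Zhang [15]. Hollowing a Gram matrix is an established device [16, 17]. The confounding construction is a bounded, fixed-design form of the classical non-identifiability of error-in-variables models [18]. The data-driven threshold uses the Goldenshluger–Lepski rule [19].

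### 1.4. Organization

Sections 2 and 3 describe the model and the estimators. Section 4 states the results, Sections 5 and 6 prove the two theorems, and Section 7 concludes. Appendix A records the concentration inequalities that we cite.

### 1.5. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The pseudoinverse of $A$ is $A^\dagger$, and its diagonal part is $\operatorname{diag}(A)$. The norm $\|\cdot\|_{\psi_2}$ of a random vector is the largest sub-gaussian norm of its unit marginals. Put $L=\log(np)$.

Unless stated otherwise, the constants $C,c$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constant $K$ below. "With high probability" means with probability $1-O((np)^{-10})$.

## 2. Problem Setup

### 2.1. Observation model

We observe $y$, the masks, and the matrix $Z$ with rows $z_i$. Let $W$ have rows $w_i$. The masks, $W$ and $\varepsilon$ are mutually independent. Write

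$$
X=USV^T=\sum_{j\le r}s_ju_jv_j^T,\qquad s_1\ge\dots\ge s_r>0,
$$

with $s_j=0$ for $j>r$. The rank $r$ may equal $n\wedge p$. As in [1], the target is the minimum-norm parameter, so $\beta^*=\sum_{j\le r}\theta_jv_j$.

### 2.2. Modeling assumptions

**Assumption 2.1** (Bounded). $\|X\|_{\max}\le1$.

**Assumption 2.2** (Response noise). The $\varepsilon_i$ are independent and centered, and $\|\varepsilon_i\|_{\psi_2}\le\sigma$.

**Assumption 2.3** (Covariate noise). Fix $K>0$ and $\lambda\in[1,1/\rho]$. The $w_i$ are independent and centered, and $\|w_i\|_{\psi_2}\le K\sqrt\lambda$. Moreover, $w_i=w_i'+w_i''$ with $\|w_i'\|_{\psi_2}\le K$ and $\|w_i''\|_\infty\le K$ almost surely.

**Assumption 2.4** (Missingness). The $\pi_{ij}$ are independent Bernoulli$(\rho)$ variables. We have $n,p\ge2$ and $\rho(n\wedge p)\ge C_1L^5$ for a large absolute constant $C_1$.

The case $\lambda=1$ is the noise model of [1]. A larger $\lambda$ keeps each noise entry of constant size but allows stronger correlation between entries.

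Let $h$ be the smallest number such that

$$
\mathbb P\Big(\max_i\big|\|w_i\|^2-\mathbb E\|w_i\|^2\big|>h\Big)\le(np)^{-10}.
$$

Lemma A.1 gives $h\lesssim p$. We call the noise *thin-shelled* if $h\le C\sqrt{n(n+p)}$ for a fixed large $C$. This is automatic when $n\ge p$. For $\lambda=1$, Bernstein's inequality shows that it also holds for Gaussian noise with any covariances and for noise with independent coordinates.

### 2.3. Goals

We want to bound $\|\hat\beta-\beta^*\|^2$ in terms of the sequences $(s_j)$ and $(\theta_j)$, and to decide whether the bound can be improved.

## 3. Principal Component Regression

### 3.1. Parameter estimation

Let $\hat\rho$ be the fraction of observed entries, and let $\tilde Z=Z/\hat\rho=\sum_j\hat s_j\hat u_j\hat v_j^T$ be a singular value decomposition. PCR with $k$ components returns

$$
\hat\beta_k=\sum_{j\le k}\hat s_j^{-1}\langle\hat u_j,y\rangle\hat v_j .
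$$

All estimators are set to zero if $\hat\rho=0$.

### 3.2. Choosing $k$

We call $k$ *admissible for* $t>0$ if $\hat s_k\ge0.7t$ and $\hat s_{k+1}\le0.8t$, with $\hat s_0=\infty$. Write $\hat\beta(t)$ for PCR with the admissible choice $k=\#\{j:\hat s_j\ge3t/4\}$.

### 3.3. A hollowed variant

Let $\check U$ hold the eigenvectors of $\tilde Z\tilde Z^T-\operatorname{diag}(\tilde Z\tilde Z^T)$ whose eigenvalues are at least $(3t/4)^2$. Define

$$
\check\beta(t)=(\check U^T\tilde Z)^\dagger\check U^Ty .
$$

If the diagonal is not removed, this formula gives $\hat\beta(t)$. We set $\hat\beta(\infty)=\check\beta(\infty)=0$.

## 4. Main Results

### 4.1. Parameter estimation

Let $t_0=C_0\sqrt{(n+p)/\rho}$, where $C_0=C_0(K)$ is large. Define

$$
\Psi(t)=\sum_{s_j<t}\theta_j^2+\frac p\rho\sum_{s_j\ge t}\frac{\theta_j^2}{s_j^2}
+\Big(\sigma^2+\frac{\|\beta^*\|^2}{\rho}\Big)\sum_{s_j>0.6t}\frac1{s_j^2}
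+\frac{n^2\|\beta^*\|^2}{\rho^2t^4}.
$$

The four terms are the discarded part of $\beta^*$, the cost of learning the singular vectors, the least squares variance, and the confounding term. We also need

$$
\Delta_1=\frac{nh^2\|\beta^*\|^2}{\rho^3t^6},\qquad
\Delta_2=\frac{\sigma^2L+\|\beta^*\|^2L^5/\rho}{t^2}.
$$

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold, and fix $t\ge t_0$.*

*(a) With high probability, every $k$ with $s_{k+1}\le3t/4\le s_k$ is admissible for $t$, and every admissible $k$ satisfies*

$$
\|\hat\beta_k-\beta^*\|^2\lesssim\Psi(t)+\Delta_1+\Delta_2 .
$$

*There is also a high-probability event $\mathcal E$ such that*

$$
\mathbb E\big[\|\hat\beta(t)-\beta^*\|^2\,1_{\mathcal E}\big]\lesssim\Psi(t)+\Delta_1 .
$$

*If the noise is thin-shelled, $\Delta_1$ can be omitted.*

*(b) If $n\le p$, both bounds hold for $\check\beta(t)$ without $\Delta_1$, whether or not the noise is thin-shelled.*

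Any fixed $k$ with $s_k\ge t_0$ is covered by taking $t=4s_k/3$. If $s_{k+1}\le3s_k/4$, we may take $t=s_k$. The first term of $\Psi$ is then $\sum_{j>k}\theta_j^2$, which is the extra error anticipated in [1, Section 8].

**Corollary 4.1** (Exact rank). *Under Assumptions 2.1–2.4, if $s_r\ge t_0$, then with high probability*

$$
\|\hat\beta_r-\beta^*\|^2\lesssim\Big(\frac p{\rho s_r^2}+\frac{n^2}{\rho^2s_r^4}\Big)\|\beta^*\|^2+\frac{\sigma^2(r+L)}{s_r^2}.
$$

*Proof.* Take $t=s_r$, and use $r\le p$, $L^5\le p$, $h\lesssim p$ and $np\le\rho^2t^4$. ∎

The bound of [1] contains the term $(n+p)\|\beta^*\|^2/(\rho^2s_r^2)$, which the corollary improves by at least a factor $\rho$. All terms involving $\|\beta^*\|_1$ disappear. Our extra hypotheses exclude little. If $s_r<t_0$, or if Assumption 2.4 fails while $n\wedge p\gtrsim L^{10}$, that term is already at least of order $\|\beta^*\|^2$, the error of the zero estimator.

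### 4.2. Minimax optimality

Let $q=\lfloor(n\wedge p)/2\rfloor$. Fix $\bar s_1\ge\dots\ge\bar s_q$, each equal to zero or to an integer power of two. Fix a nonzero $\bar\theta\in\mathbb R^q$ that vanishes wherever $\bar s$ does. We call the positive values of $\bar s$ its *levels*, and put

$$
B=\|\bar\theta\|,\qquad T(t)=\sum_{\bar s_j\le t}\bar\theta_j^2 .
$$

The class $\mathcal C(\bar s,\bar\theta)$ consists of the pairs $(X,\beta^*)$ with $\|X\|_{\max}\le1$ and $\beta^*\in\operatorname{rowspan}(X)$ for which some singular value decomposition satisfies

$$
\bar s_j\le s_j\le2\bar s_j\quad(j\le q),\qquad
\Big\|\beta^*-\sum_{\bar s_j>t}\theta_jv_j\Big\|^2\le T(t)\quad\text{for every level }t. \tag{2}
$$

Every bounded design with a nonzero parameter belongs to such a class. To see this, round the $s_j$ down, keep $\bar\theta_j=\theta_j$ for $j<q$, and set $\bar\theta_q^2=\sum_{j\ge q}\theta_j^2$.

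Let $\mathcal R_\lambda=\inf_{\hat\beta}\sup\mathbb E\|\hat\beta-\beta^*\|^2$. The supremum runs over $\mathcal C(\bar s,\bar\theta)$ and over the noise laws allowed by Assumptions 2.2 and 2.3. Define

$$
N_\lambda(t)=\Big(\sigma^2+\frac{B^2}\rho\Big)\sum_{\bar s_j\ge t/2}\frac1{\bar s_j^2}+\frac{\lambda^2n^2B^2}{t^4},\qquad
\bar\Psi_\lambda(t)=\sum_{\bar s_j<t}\bar\theta_j^2+\frac p\rho\sum_{\bar s_j\ge t}\frac{\bar\theta_j^2}{\bar s_j^2}+N_\lambda(t).
$$

Let $\Psi^*_\lambda$ be the minimum of $\bar\Psi_\lambda(t)$ over the levels and $t=\infty$, where $\bar\Psi_\lambda(\infty)=B^2$.

**Theorem 4.2.** *Let Assumption 2.4 hold. Suppose that $\|\bar s\|^2\le c_0np$ for a small absolute constant $c_0$, and that either $n\le p$ or $\bar s_1=\bar s_2$. Then for every $\lambda\in[1,1/\rho]$,*

$$
c\,\Psi^*_\lambda\le\mathcal R_\lambda\le C\,\Psi^*_{1/\rho}.
$$

*The upper bound is attained, for a suitable $t$ and after projection onto the ball of radius $B$, by $\check\beta(t)$ if $n<p$ and by $\hat\beta(t)$ if $n\ge p$. Both inequalities remain true if the supremum is restricted to thin-shelled noise. In that case, projected PCR attains the upper bound for all $n,p$.*

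Thus $\mathcal R_{1/\rho}\asymp\Psi^*_{1/\rho}$, uniformly in $n,p,\rho,\sigma,\bar s$ and $\bar\theta$. Since $\Psi^*_{1/\rho}\le\rho^{-2}\Psi^*_1$, the rate under the noise model of [1] is also determined whenever $\rho$ is bounded below. In these regimes, neither soft thresholding nor any other method can lower the worst-case risk over a class by more than a constant factor.

Assumption 2.1 already forces $\|\bar s\|^2\le np$, so the first side condition costs only a constant. The second always holds in the high-dimensional regime.

**Corollary 4.2** (Polynomial decay). *In the setting of Theorem 4.2, let $n\le p$ and $\sigma\le1$. Suppose that $\bar s_j^2\asymp np\,j^{-a}$ and $\sum_{l\ge j}\bar\theta_l^2=j^{-\alpha}$ for $j\le q$, where $a>1$, $\alpha>0$ and $\alpha\ne a$. Then, with constants that also depend on $a$ and $\alpha$,*

$$
\mathcal R_{1/\rho}\asymp(\rho n)^{-\frac{\alpha}{\alpha\vee a}}+(\rho np)^{-\frac\alpha{\alpha+a+1}}+(\rho p)^{-\frac{2\alpha}{\alpha+2a}} .
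$$

*Proof.* For a level $t$, put $k=\#\{j:\bar s_j\ge t\}$. Then

$$
\bar\Psi_{1/\rho}(t)\asymp k^{-\alpha}+\frac{k^{(a-\alpha)_+}}{\rho n}+\frac{k^{a+1}}{\rho np}+\frac{k^{2a}}{(\rho p)^2}.
$$

This includes $k=q$, where the second term dominates the first. Consecutive values of $k$ differ by bounded factors. The minimum is therefore of order $k^{-\alpha}$ at the smallest of the three balancing points $(\rho n)^{1/(\alpha\vee a)}$, $(\rho np)^{1/(\alpha+a+1)}$ and $(\rho p)^{2/(\alpha+2a)}$. The first of these is $O(q)$. ∎

When $n=p$, $\rho=1$ and $\alpha<2a$, the last term dominates polynomially. The minimax rate is then $n^{-2\alpha/(\alpha+2a)}$, and it is set by confounding.

The threshold can be chosen without knowing the spectrum. Suppose that $K,\sigma,\rho$ and $B$ are given. Let $\mathcal G$ consist of $\infty$ and the powers of two in $[t_0,\sqrt{np}]$. For a large $C_2=C_2(K)$, put

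$$
\hat d(t)^2=C_2\Big[\Big(\sigma^2+\frac{B^2}\rho\Big)\Big(\sum_{\hat s_j\ge0.55t}\hat s_j^{-2}+\frac{L^5}{t^2}\Big)+\frac{n^2B^2}{\rho^2t^4}\Big].
$$

Let $\hat t\in\mathcal G$ minimize

$$
\operatorname{sc}(t)=2\hat d(t)+\max_{t'\in\mathcal G,\ t'\le t}\big(\|\hat\beta(t)-\hat\beta(t')\|-2\hat d(t')\big)_+ .
$$

**Corollary 4.3** (Adaptation). *Let Assumptions 2.1–2.4 hold with thin-shelled noise. If $(X,\beta^*)\in\mathcal C(\bar s,\bar\theta)$ with $\|\bar\theta\|=B$, then $\|\hat\beta(\hat t)-\beta^*\|^2\lesssim L^5\Psi^*_{1/\rho}$ with probability $1-O(L(np)^{-10})$.*

*Proof.* By (4) below, $s_j>0.6t$ implies $\hat s_j\ge0.55t$, which in turn implies $s_j>t/2$ and $\hat s_j\asymp s_j$. Theorem 4.1 and a union bound give $\|\hat\beta(t)-\beta^*\|\le b(t)+\hat d(t)$ on $\mathcal G$, where $b(t)^2$ is $C$ times the first two terms of $\Psi(t)$.

On $\mathcal G$, the function $b$ is nondecreasing and $\hat d$ is nonincreasing. Hence $\operatorname{sc}\le2b+2\hat d$. By definition, $\|\hat\beta(t)-\hat\beta(t')\|\le\operatorname{sc}(t)+\operatorname{sc}(t')$, so

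$$
\|\hat\beta(\hat t)-\beta^*\|\le5\big(b(t)+\hat d(t)\big)\qquad\text{for all }t\in\mathcal G.
$$

Take $t=t_*$ from (12) and apply (11). Finally, $t^{-2}\le\sum_{\bar s_j\ge t/2}\bar s_j^{-2}$ at every level. ∎

## 5. Proof of Theorem 4.1

Put $\kappa=\hat\rho/\rho$ and $\tilde x_{ij}=x_{ij}+w_{ij}$. Write

$$
A=Z/\rho=X+E,\qquad E=W+M,\qquad M_{ij}=\tilde x_{ij}(\pi_{ij}/\rho-1).
$$

The rows $E_i$ of $E$ are independent and centered. With $\xi=E\beta^*$, we have $y=A\beta^*+\varepsilon-\xi$.

We treat both estimators together by setting

$$
(\Omega,D)=\begin{cases}\big(0,\ \mathbb E[EE^T]\big)&\text{for PCR},\\ \big(\operatorname{diag}(AA^T),\ -\operatorname{diag}(XX^T)\big)&\text{for the hollowed variant.}\end{cases}
$$

In both cases $D$ is deterministic and diagonal, and $\|D\|\lesssim p/\rho$. Let $H=AA^T-\Omega$ and $G=XX^T+D$. Then

$$
H=G+XE^T+EX^T+R,\qquad R=EE^T-\Omega-D. \tag{3}
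$$

We compare $H$ with $G$ rather than with $XX^T$. When $n\ll p$, this removes the largest part of $EE^T$ from the perturbation.

**Lemma 5.1.** *With high probability,*

$$
|\kappa-1|^2\le\frac{CL}{\rho np},\qquad\|E\|^2\lesssim\frac{n+p}\rho,\qquad\|EV\|^2\lesssim\frac n\rho,\qquad\|U^TE\|^2\lesssim\frac p\rho,
$$

*and $\|R\|\lesssim(\sqrt{n(n+p)}+h)/\rho$. The first constant is absolute. For the hollowed variant, $h$ can be omitted.*

Call this event $\mathcal E$. It is independent of $\varepsilon$. Since $\|\Omega\|\le2p+2\|E\|^2$, large $C_0$ and $C_1$ ensure that on $\mathcal E$,

$$
|\kappa-1|\le0.01,\qquad|\kappa\hat s_j-s_j|\le\|E\|\le0.01t,\qquad\|\Omega\|\vee\|D\|\le0.01t^2. \tag{4}
$$

The middle bound uses Weyl's inequality. The claim about admissibility follows from (4).

Let $\hat U,\Lambda$ hold the retained eigenvectors and eigenvalues of $H$, and let $\hat U_\perp,\Lambda_\perp$ hold the others. By (4),

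$$
\Lambda\succeq0.48t^2I,\qquad\|\Lambda_\perp\|\le0.66t^2. \tag{5}
$$

The estimator equals $\kappa\tilde\beta$, where $\tilde\beta=(\hat U^TA)^\dagger\hat U^Ty$. Let $\hat P$ project onto the range of $A^T\hat U$. Since $\hat U^TAA^T\hat U=\Lambda+\hat U^T\Omega\hat U\succeq\Lambda$,

$$
\|\tilde\beta-\beta^*\|\le\|(I-\hat P)\beta^*\|+\|\Lambda^{-1/2}\hat U^T\varepsilon\|+\|\Lambda^{-1/2}\hat U^T\xi\|. \tag{6}
$$

**Key lemmas.** The next lemma bounds the first term of (6). The two after it handle the last term, in which $\hat U$ and $\xi$ are dependent.

**Lemma 5.2.** *On $\mathcal E$, $\|(I-\hat P)\beta^*\|^2\lesssim\Psi(t)$.*

**Lemma 5.3.** *There is a deterministic matrix $F$, with at most $n$ rows and with columns of norm $O(\sqrt\rho/t)$, such that*

$$
\|F\|\le2/t,\qquad\|F\|_F^2\le2\sum_{s_j>0.6t}s_j^{-2}.
$$

*It does not depend on $k$, and on $\mathcal E$, for all $x\in\mathbb R^n$,*

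$$
\|\Lambda^{-1/2}\hat U^Tx\|\lesssim\|Fx\|+\Big(\frac{\|EV\|}{t^2}+\frac{\|R\|}{t^3}\Big)\|x\|.
$$

**Lemma 5.4.** *For this matrix, $\mathbb E\|F\xi\|^2\lesssim\|\beta^*\|^2\|F\|_F^2/\rho$. With high probability, $\|F\xi\|^2\lesssim\|\beta^*\|^2(\|F\|_F^2+L^5/t^2)/\rho$.*

**Completing the proof.** The second term of (6) increases with $k$. It therefore suffices to consider the largest admissible $k$, which does not depend on $\varepsilon$. By (4), (5) and Weyl's inequality, every retained index has $s_j\ge0.68t$ and $\Lambda_{jj}\ge s_j^2/2$.

Condition on $W$ and the masks. On $\mathcal E$, the mean of $\|\Lambda^{-1/2}\hat U^T\varepsilon\|^2$ is at most $C\sigma^2\sum_{s_j>0.6t}s_j^{-2}$. By Lemma A.1, the same bound holds with high probability after adding $C\sigma^2L/t^2$.

For the third term, apply Lemma 5.3 with $x=\xi$ and bound $\|F\xi\|$ by Lemma 5.4. Since $\|\xi\|\le\|EV\|\|\beta^*\|$, the square of the remaining part is at most

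$$
C\Big(\frac n{\rho t^4}+\frac{n(n+p)+h^2}{\rho^2t^6}\Big)\frac{n\|\beta^*\|^2}\rho\lesssim\frac{n^2\|\beta^*\|^2}{\rho^2t^4}+\Delta_1 .
$$

The contribution of $h$ is absent for the hollowed variant. For thin-shelled noise, it is absorbed by $n(n+p)$.

Finally, $\kappa\tilde\beta-\beta^*=\kappa(\tilde\beta-\beta^*)+(\kappa-1)\beta^*$. Because $s_1^2\le np$, the first two terms of $\Psi(t)$ sum to at least $\|\beta^*\|^2/(\rho n)$. Hence $|\kappa-1|^2\|\beta^*\|^2\lesssim\Psi(t)$ on $\mathcal E$. ∎

### 5.1. Proof of Lemma 5.1

The bound on $\kappa$ follows from Bernstein's inequality.

*A bound for the mask noise.* Let $P\in\mathbb R^{d_1\times n}$ and $Q\in\mathbb R^{p\times d_2}$ be deterministic, with $d_1\le n$, $d_2\le p$ and operator norms at most one. Let $P_i$ be the columns of $P$, let $Q_j$ be the rows of $Q$, and put $\mu=\max_i\|P_i\|$. We claim that with high probability

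$$
\|PMQ\|\lesssim\rho^{-1/2}\big(\|P\|_F+\|Q\|_F+L^2+\mu L^{5/2}\rho^{-1/2}\big). \tag{7}
$$

Each column of $W$ has independent centered entries of sub-gaussian norm $O(1)$. Apply Lemma A.1 to these columns and to the vectors $w_i'$, and recall that $x_i$ and $w_i''$ have bounded entries. With high probability, for all $i$ and $j$,

$$
\tilde x_{ij}^2\lesssim L,\qquad\sum_l\tilde x_{il}^2\|Q_l\|^2\lesssim\|Q\|_F^2+L,\qquad\sum_l\tilde x_{lj}^2\|P_l\|^2\lesssim\|P\|_F^2+L. \tag{8}
$$

Condition on such a $W$. Then $PMQ=\sum_{ij}M_{ij}P_iQ_j^T$ is a sum of independent centered matrices, and $\operatorname{Var}(M_{ij})\le\tilde x_{ij}^2/\rho$. Its parameters in Lemma A.2 satisfy

$$
\varsigma^2\lesssim\frac{\|P\|_F^2+\|Q\|_F^2+L}\rho,\qquad\nu^2\lesssim\frac L\rho,\qquad R_0\lesssim\frac{\mu\sqrt L}\rho .
$$

This proves (7).

*Operator norms.* For fixed unit vectors $u,v$, the variable $u^TPWQv$ has sub-gaussian norm $O(\sqrt\lambda)$. A union bound over $1/4$-nets gives $\|PWQ\|^2\lesssim\lambda(d_1+d_2+L)$ with high probability. Together with (7), $\lambda\le1/\rho$ and Assumption 2.4, this yields

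$$
\|PEQ\|^2\lesssim(d_1+d_2+n\wedge p)/\rho. \tag{9}
$$

Since $r\le n\wedge p$, the bounds on $E$, $EV$ and $U^TE$ follow.

*The off-diagonal part of $R$.* For both estimators this part is $\sum_{i\ne l}\langle E_i,E_l\rangle e_ie_l^T$, where the $e_i$ are the coordinate vectors. By Lemma A.3, it suffices to bound the off-diagonal part of $EE'^T$ for an independent copy $E'$.

Let $V'$ be an orthonormal basis of the row space of $E'$. The norm in question is at most $2\|EV'\|\|E'\|$. Applying (9) conditionally on $E'$ bounds this by $C\sqrt{n(n+p)}/\rho$ with high probability.

*The diagonal part of $R$.* For the hollowed variant, $|R_{ii}|=2|\langle x_i,E_i\rangle|\le2\sqrt p\,\|EV\|$, which suffices.

For PCR, $R_{ii}=\|E_i\|^2-\mathbb E\|E_i\|^2$. We have

$$
\|E_i\|^2=\|x_i\|^2+\sum_j\pi_{ij}\big(\tilde x_{ij}^2/\rho^2-2\tilde x_{ij}x_{ij}/\rho\big).
$$

Under (8), the coefficients of the $\pi_{ij}$ are $O(L/\rho^2)$. By Bernstein's inequality, with high probability all deviations from the conditional means are at most

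$$
CL\rho^{-2}\big(\sqrt{\rho pL}+L\big)\lesssim\sqrt{np}/\rho .
$$

The conditional mean is

$$
\mathbb E\big[\|E_i\|^2\mid W\big]=\|w_i\|^2/\rho+(1/\rho-1)\big(\|x_i\|^2+2\langle x_i,w_i\rangle\big).
$$

With high probability, it differs from its expectation by at most $(h+C\sqrt{\lambda pL})/\rho$ for all $i$. Since $\lambda L\le n$, the lemma follows. ∎

### 5.2. Proof of Lemma 5.2

Let $U_+,S_+,V_+$ be the part of the decomposition of $X$ with $s_j\ge t$. Then

$$
\|(I-\hat P)\beta^*\|\le\Big(\sum_{s_j<t}\theta_j^2\Big)^{1/2}+\|(I-\hat P)V_+S_+\|\,\|S_+^{-1}V_+^T\beta^*\|.
$$

The last factor equals $(\sum_{s_j\ge t}\theta_j^2/s_j^2)^{1/2}$ and is at most $\|\beta^*\|/t$. It is therefore enough to show that

$$
\|(I-\hat P)V_+S_+\|\lesssim\sqrt{p/\rho}+n/(\rho t). \tag{10}
$$

*PCR.* Let $\hat V_\perp$ hold the $p-k$ discarded eigenvectors of $A^TA$, with eigenvalue matrix $\Gamma$. By (5), $\|\Gamma\|\le0.66t^2$, so $\|A\hat V_\perp\|\le t$. We must bound $Y=\hat V_\perp^TV_+S_+$.

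Multiply the identity $A^TAV_+=V_+S_+^2+E^TU_+S_++A^TEV_+$ by $\hat V_\perp^T$ on the left and by $S_+^{-1}$ on the right:

$$
\Gamma YS_+^{-2}=Y+\hat V_\perp^TE^TU_++(A\hat V_\perp)^TEV_+S_+^{-1}.
$$

In the last term, substitute $A\hat V_\perp=UU^TA\hat V_\perp+(I-UU^T)E\hat V_\perp$. Taking norms gives

$$
0.34\|Y\|\le2\|U^TE\|+\|E\|\|EV\|/t .
$$

Lemma 5.1 and $t\ge\sqrt{n/\rho}$ now give (10).

*The hollowed variant, $n\le p$.* Put $Y=\hat U_\perp^TU_+$. We have $V_+S_+=A^TU_+-E^TU_+$ and $(I-\hat P)A^T\hat U=0$. Also $\|A^T\hat U_\perp\|\le t$ by (4) and (5). The left side of (10) is therefore at most $t\|Y\|+\|E\|$.

Multiply $HU_+=U_+S_+^2+EV_+S_++AE^TU_+-\Omega U_+$ by $\hat U_\perp^T$ on the left and by $S_+^{-2}$ on the right. The left side becomes $\Lambda_\perp YS_+^{-2}$, so

$$
0.34\|Y\|\le2\|E\|/t+\|\Omega\|/t^2\lesssim\sqrt{p/\rho}\,/t .
$$

This proves (10). ∎

### 5.3. Proof of Lemma 5.3

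Let $Q_+,G_+$ hold the eigenvectors and eigenvalues of $G$ with eigenvalue above $0.4t^2$. Let $Q_-,G_-$ hold the others, so that $-0.01t^2I\preceq G_-\preceq0.4t^2I$. Define $F=G_+^{-1/2}Q_+^T$.

Then $\|F\|\le2/t$. The $j$-th eigenvalue of $G$ lies within $0.01t^2$ of $s_j^2$, which gives the bound on $\|F\|_F$. From $F=G_+^{-1}FG$ we obtain

$$
Fe_i=G_+^{-1}FXx_i+D_{ii}G_+^{-1}Fe_i .
$$

Here $\|FX\|^2=\|F(G-D)F^T\|\le2$ and $\|D_{ii}G_+^{-1}\|\le1/40$. Thus $\|Fe_i\|\lesssim\sqrt p/t^2\le\sqrt\rho/t$.

By (4) and (5), $\|A^T\hat U\Lambda^{-1/2}\|^2\le1+1/48$, and hence $\|X^T\hat U\Lambda^{-1/2}\|\le2$. Since $Q_+G_+Q_+^T\preceq XX^T+0.02t^2I$, it follows that $\|\Lambda^{-1/2}\hat U^TQ_+G_+^{1/2}\|^2\le5$. Splitting $x$ along $Q_+$ and $Q_-$ gives

$$
\|\Lambda^{-1/2}\hat U^Tx\|\le\sqrt5\,\|Fx\|+\frac2t\|Y\|\|x\|,\qquad Y=Q_-^T\hat U .
$$

By (3),

$$
Y=G_-Y\Lambda^{-1}+Q_-^T(XE^T+EX^T+R)\hat U\Lambda^{-1}.
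$$

The first term on the right has norm at most $\frac56\|Y\|$. For the others, use $XE^T=XV(EV)^T$, $\|Q_-^TX\|\le t$ and $\|X^T\hat U\Lambda^{-1}\|\le3/t$. We conclude that $\|Y\|\lesssim\|EV\|/t+\|R\|/t^2$. ∎

### 5.4. Proof of Lemma 5.4

The coordinates of $\xi$ are independent and centered, and

$$
\mathbb E\xi_i^2\le\mathbb E\langle w_i,\beta^*\rangle^2+\rho^{-1}\sum_j(\beta_j^*)^2\,\mathbb E\tilde x_{ij}^2\lesssim\|\beta^*\|^2/\rho .
$$

This gives the bound in expectation.

For the tail bound, write $F\xi=FW\beta^*+FM\beta^*$. Lemma A.1 controls the first summand, because $\|W\beta^*\|_{\psi_2}\lesssim\sqrt\lambda\|\beta^*\|$. For the second, apply (7) with $P=tF/2$ and $Q=\beta^*/\|\beta^*\|$, noting that $\mu\lesssim\sqrt\rho$. ∎

## 6. Proof of Theorem 4.2

**Upper bound.** Take $(X,\beta^*)\in\mathcal C(\bar s,\bar\theta)$ and a level $t\ge t_0$. Define $f(s)=1$ for $s<t$ and $f(s)=p/(\rho s^2)$ for $s\ge t$. This function is nonincreasing. We claim that

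$$
\sum_j\theta_j^2f(s_j)\le\sum_{j\le q}\bar\theta_j^2f(\bar s_j),\qquad\sum_{s_j>t/2}s_j^{-2}\le\sum_{\bar s_j\ge t/2}\bar s_j^{-2}. \tag{11}
$$

For $j\ge q$ we have $s_j^2\le np/q\le t^2/4$. So if we set $\bar s_j=\bar s_q$ for $j>q$, then $f(s_j)\le f(\bar s_j)$ for all $j$. By (2), for each $x\ge0$,

$$
\sum_{j:\,f(\bar s_j)>x}\theta_j^2\le\sum_{j\le q:\,f(\bar s_j)>x}\bar\theta_j^2 .
$$

Integrating over $x$ proves the first inequality. For the second, $s_j>t/2$ implies $j<q$ and $\bar s_j>t/4$. Since levels are powers of two, $\bar s_j\ge t/2$.

As $\|\beta^*\|\le B$, (11) gives $\Psi(t)\le\bar\Psi_{1/\rho}(t)$. Next, there is a $t_*\ge t_0$, equal to a level or to $\infty$, such that

$$
\bar\Psi_{1/\rho}(t_*)\lesssim\Psi^*_{1/\rho}. \tag{12}
$$

Indeed, suppose that the minimizer $t$ is below $t_0$. Let $t_*$ be the smallest level that is at least $t_0$, or $\infty$ if there is none. Moving to $t_*$ increases only the first term of $\bar\Psi_{1/\rho}$, by $\sum_{t\le\bar s_j<t_0}\bar\theta_j^2$. If $n\le p$, this increase is at most $C$ times the second term at $t$. If $n>p$, it is at most $B^2\lesssim n^2B^2/(\rho^2t^4)$.

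If $t_*=\infty$, the zero estimator suffices. Otherwise, apply Theorem 4.1 at $t_*$. After projection, the event $\mathcal E^c$ contributes $O(B^2(np)^{-10})$, which is absorbed because $\Psi^*_{1/\rho}\ge B^2/(\rho n)$.

**Key lemmas for the lower bound.** The next three lemmas hold under the hypotheses of Theorem 4.2. Their proofs use only thin-shelled noise. Put $\mu_j=\min\{1,\,p/(\rho\bar s_j^2)\}$ and $\Phi=\sum_j\mu_j\bar\theta_j^2$.

**Lemma 6.1.** $\mathcal R_\lambda\gtrsim\Phi$.

**Lemma 6.2.** *For every level $t$, $\ \mathcal R_\lambda\gtrsim\min\{T(t),\ (\sigma^2+B^2/\rho)\sum_{\bar s_j\ge t/2}\bar s_j^{-2}\}$.*

**Lemma 6.3.** *For every level $t$, $\ \mathcal R_\lambda\gtrsim\min\{T(t),\ \lambda^2n^2B^2/t^4\}$.*

**Completing the proof.** Lemmas 6.2 and 6.3 give $\mathcal R_\lambda\gtrsim T(t)\wedge N_\lambda(t)$ at every level. Let $t$ be the smallest level with $t^2\ge p/\rho$ and $N_\lambda(t)\le T(t)$, or $\infty$ if there is none. Then $N_\lambda(t)\lesssim\mathcal R_\lambda$, and the second term of $\bar\Psi_\lambda(t)$ is at most $\Phi$.

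The first term is either zero or $T(t')$, where $t'$ is the largest level below $t$. By the choice of $t$, either $t'^2<p/\rho$, in which case $T(t')\le\Phi$, or $T(t')<N_\lambda(t')$. In both cases $T(t')\lesssim\mathcal R_\lambda$. Hence $\Psi^*_\lambda\le\bar\Psi_\lambda(t)\lesssim\mathcal R_\lambda$. ∎

### 6.1. Two tools

Let $c_1$ be a sufficiently small absolute multiple of $K\wedge1$. The first tool is a form of Assouad's lemma.

**Lemma 6.4.** *Consider pairs $(X_\omega,\beta_\omega)$, $\omega\in\{\pm1\}^d$, of which at least 99% lie in $\mathcal C(\bar s,\bar\theta)$. Suppose that $\beta_\omega=\beta_0+\sum_l\omega_lb_l$ with orthogonal vectors $b_l$. Suppose also that any $\omega,\omega'$ differing in one coordinate satisfy one of the following:*

1. *$X_\omega\beta_\omega=X_{\omega'}\beta_{\omega'}$ and $\|X_\omega-X_{\omega'}\|_F\le8c_1/\sqrt\rho$;*
2. *$X_\omega=X_{\omega'}$ and $\|X_\omega(\beta_\omega-\beta_{\omega'})\|\le\sigma/2$.*

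*Then $\mathcal R_\lambda\ge\frac13\sum_l\|b_l\|^2$.*

*Proof.* Take $w_i\sim N(0,64c_1^2I)$ and $\varepsilon_i\sim N(0,\sigma^2/4)$. Each entry is observed with probability $\rho$, so neighboring laws have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For two neighbors that differ in coordinate $l$, the mean squared errors along $b_l$ therefore sum to at least $\|b_l\|^2$. So the risk averaged over $\omega$ is at least $\frac12\sum_l\|b_l\|^2$.

We may project the estimator onto the convex hull of the $\beta_\omega$, after which its loss is at most $4\sum_l\|b_l\|^2$. The pairs outside the class then contribute at most $0.04\sum_l\|b_l\|^2$ to the average. ∎

The second tool keeps the entries of the design bounded. From now on, $r=\#\{j\le q:\bar s_j>0\}$. Given a unit vector $\zeta\in\mathbb R^r$, choose disjoint sets of columns of sizes

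$$
p_j=\Big\lceil\frac p8\Big(\frac{\bar s_j^2}{\|\bar s\|^2}+\zeta_j^2\Big)\Big\rceil,\qquad j\le r .
$$

Let $v_j$ be their normalized indicator vectors. Since $\sum_jp_j\le p/4+q$, at least $p/4$ columns remain unused.

Let $u_1,\dots,u_r$ be orthonormal discrete cosine vectors supported on the first $\lceil n/2\rceil$ rows, so that $\|u_j\|_\infty\le2/\sqrt n$. For small $c_0$ and any $0\le s_j\le2\bar s_j$,

$$
\Big\|\sum_js_ju_jv_j^T\Big\|_{\max}\le\frac{12\|\bar s\|}{\sqrt{np}}\le\frac12,\qquad\|\zeta_jv_j\|_\infty\le\sqrt{8/p}. \tag{13}
$$

By Hoeffding's inequality, for each $x\in\mathbb R^r$, at least 99% of the sign vectors $\omega$ satisfy

$$
\Big\|\sum_j\omega_jx_ju_j\Big\|_\infty\le C\|x\|\sqrt{L/n}. \tag{14}
$$

The constants in (14) and in the entrywise bounds below are absolute.

### 6.2. Proof of Lemma 6.1

We rotate the design and the parameter together toward the unused columns. Put $\gamma_j=c_1\mu_j\bar\theta_j/\sqrt\Phi$. Then

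$$
\|\gamma\|\le c_1,\qquad\sum_j\bar s_j^2\gamma_j^2\le c_1^2p/\rho,\qquad\langle\gamma,\bar\theta\rangle=c_1\sqrt\Phi .
$$

Use Section 6.1 with $\zeta=\gamma/\|\gamma\|$. Set

$$
X=\sum_j\bar s_ju_jv_j^T,\qquad\beta=\sum_j\bar\theta_jv_j,\qquad v=\sum_j\zeta_jv_j,\qquad\phi=\arcsin\|\gamma\|.
$$

Then $\sin\phi\,\|Xv\|\le c_1\sqrt{p/\rho}$. By (14), we can choose the signs of the $u_j$ so that $\|Xv\|_\infty\le C\|Xv\|\sqrt{L/n}$.

Let $z_\omega$ have entries $\omega_l/\sqrt d$ on the $d\ge p/4$ unused columns and zeros elsewhere. Let $O_\omega$ rotate $v$ toward $z_\omega$ by the angle $\phi$, fixing the orthogonal complement of their span. With $m_\omega=(\cos\phi-1)v+\sin\phi\,z_\omega$, define

$$
X_\omega=XO_\omega^T=X+Xv\,m_\omega^T,\qquad\beta_\omega=O_\omega\beta=\beta+\langle v,\beta\rangle m_\omega .
$$

The singular values, the coefficients $\theta_j$ and the vector $X_\omega\beta_\omega$ do not depend on $\omega$. By (13), $\|m_\omega\|_\infty\le C\sin\phi/\sqrt p$. Hence

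$$
\|X_\omega-X\|_{\max}\le Cc_1\sqrt{L/(\rho n)}\le1/2,
$$

and every pair lies in the class. Neighbors satisfy

$$
\|X_\omega-X_{\omega'}\|_F=2\sin\phi\,\|Xv\|/\sqrt d\le4c_1/\sqrt\rho .
$$

The part of $\beta_\omega$ that varies with $\omega$ is $c_1\sqrt\Phi\,z_\omega$. Lemma 6.4 gives $\mathcal R_\lambda\ge c_1^2\Phi/3$. ∎

### 6.3. Proof of Lemma 6.2

Let $J=\{j:\bar s_j\ge t/2\}$. Set $s_j=t$ when $\bar s_j=t/2$, and $s_j=\bar s_j$ otherwise. Let $X=\sum_js_ju_jv_j^T$, and note that $\sum_Js_j^{-2}\ge\frac14\sum_J\bar s_j^{-2}$.

Condition (2) holds for $(X,\beta)$ whenever

$$
\beta=\beta_1v_1+\beta',\qquad\beta'\in\operatorname{span}\{v_j:j\in J\},\qquad\|\beta'\|^2\le T(t),\qquad\|\beta\|\le B. \tag{15}
$$

To see this, choose the basis of the singular subspace with value $t$ so that the projection of $\beta$ onto it lies along its first vector. That vector has level $t$, so the lower levels carry no mass. The tail at a level $t'\in[t,\bar s_1)$ is at most $\|\beta'\|^2\le T(t')$, and the tail at $\bar s_1$ is at most $B^2$. Multiplying $X$ on the left by an orthogonal matrix preserves (2).

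*Response noise.* Take any $\zeta$, keep $X$ fixed, and let

$$
\beta_\omega=\delta\sum_{j\in J}\omega_jv_j/s_j,\qquad\delta^2=\min\Big\{\frac{\sigma^2}{16},\ \frac{T(t)}{\sum_Js_j^{-2}}\Big\}.
$$

By (13), (15) and the second case of Lemma 6.4, $\mathcal R_\lambda\gtrsim\min\{T(t),\,\sigma^2\sum_Js_j^{-2}\}$.

*Covariate noise.* Let $J'=J\setminus\{1\}$ and suppose that $d=|J'|\ge1$. Define $\delta\ge0$ and $\psi\in[0,\pi/4)$ by

$$
\delta^2=\min\Big\{\frac{c_1^2B^2}\rho,\ \frac{T(t)}{2\sum_{J'}s_j^{-2}}\Big\},\qquad\tan2\psi=\frac{2\delta\sqrt d}{Bs_1}.
$$

Then $s_1\sin\psi\le c_1\sqrt{d/\rho}$. Use Section 6.1 with $\zeta_1=\cos\psi$, $\zeta_j=\sin\psi/\sqrt d$ on $J'$, and $\zeta_j=0$ elsewhere. Put

$$
z_\omega=d^{-1/2}\sum_{J'}\omega_ju_j,\qquad f_\omega=\cos\psi\,u_1+\sin\psi\,z_\omega,
$$

$$
X_\omega=(2f_\omega f_\omega^T-I)X,\qquad\beta_\omega=\frac B2v_1+\delta\sum_{J'}\omega_jv_j/s_j .
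$$

Each $\beta_\omega$ satisfies (15). The vector $X\beta_\omega$ has constant length and direction $\cos2\psi\,u_1+\sin2\psi\,z_\omega$. The reflection $2f_\omega f_\omega^T-I$ sends this direction to $u_1$, so $X_\omega\beta_\omega$ is constant. Neighbors satisfy

$$
\|X_\omega-X_{\omega'}\|_F\le4s_1\|f_\omega-f_{\omega'}\|=8s_1\sin\psi/\sqrt d\le8c_1/\sqrt\rho .
$$

By (13), $\|X^Tf_\omega\|_\infty\le s_1\sqrt{8/p}$. Together with (14), this shows that for at least 99% of the $\omega$,

$$
\|2f_\omega f_\omega^TX\|_{\max}\le\frac{Cs_1}{\sqrt{np}}+Cc_1\sqrt{\frac{dL}{\rho np}}\le\frac12 .
$$

These pairs lie in the class. Lemma 6.4 gives $\mathcal R_\lambda\gtrsim\min\{T(t),\,(B^2/\rho)\sum_{J'}s_j^{-2}\}$.

The omitted index $j=1$ is covered by Lemma 6.1, because $\min\{T(t),\,B^2/(\rho s_1^2)\}\le B^2\mu_1\le\Phi$. Adding the three bounds proves the lemma. ∎

### 6.4. Proof of Lemma 6.3

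Suppose first that $t=\bar s_1>\bar s_2$. Then $n\le p$ by hypothesis, so $\min\{1,\,\lambda^2n^2/t^4\}\le\mu_1$. Lemma 6.1 then suffices.

Otherwise, there is an index $m\ge2$ with $\bar s_m=t$. We construct two mixtures of models that produce exactly the same distribution of data.

*Construction.* Use Section 6.1 with $\zeta_1=\zeta_m=1/\sqrt2$, and put $s_j=1.5\bar s_j$. With $n_2=\lfloor n/2\rfloor$, set

$$
\tau=1.5t\sqrt{2/n_2},\qquad\eta=\min\big\{0.1,\ \sqrt{T(t)}/B,\ c_1^2\lambda/\tau^2\big\}.
$$

On the last $n_2$ rows, let the pairs $(g_i,g_i')$ be independent and uniform on the circle of radius $\tau$. On the other rows, set them to zero. Take $\varepsilon=0$ and

$$
X^\pm=\sum_{j\ne m}s_ju_jv_j^T+g\,(v_m\mp\eta v_1)^T,\qquad
w_i^\pm=g_i'\sqrt\eta\,(v_1\pm v_m),\qquad
\beta^\pm=\frac B2(v_1\pm\eta v_m).
$$

*The two laws coincide.* For either sign, $y=X^\pm\beta^\pm=Bs_1u_1/2$. On the last $n_2$ rows,

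$$
x_i^\pm+w_i^\pm=\Xi_\pm(g_i,g_i')^T,\qquad\Xi_\pm=\big[\,v_m\mp\eta v_1,\ \ \sqrt\eta\,(v_1\pm v_m)\,\big].
$$

The product $\Xi_\pm\Xi_\pm^T=(1+\eta)(v_mv_m^T+\eta v_1v_1^T)$ does not depend on the sign. Hence $\Xi_+=\Xi_-O$ for a $2\times2$ orthogonal matrix $O$. The uniform law on the circle is invariant under $O$, so the data have the same law for both signs.

*The noise is allowed.* Condition on $g$, which fixes the design. The $w_i^\pm$ are then independent, and each is a fixed vector multiplied by a fair random sign. They are centered and have $h=0$. Their Euclidean norms are at most $c_1\sqrt{2\lambda}$, and by (13) their entries are at most $4c_1\sqrt{\lambda/p}\le K$. So Assumption 2.3 holds with $w_i'=0$.

*The pairs lie in the class.* We have $\mathbb E\|g\|^2=(1.5t)^2$, and $n$ is large by Assumption 2.4. By Chebyshev's inequality, $1.4t\le\|g\|\le1.6t$ with probability at least $0.9$. Assume that this event holds.

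The entries of $X^\pm$ are at most $1/2$ on the first rows and at most $4\tau/\sqrt p\le1$ on the last rows. Since $g$ is orthogonal to every $u_j$, only the block on $\operatorname{span}\{v_1,v_m\}$ remains to be checked. In orthonormal bases, this block is

$$
\begin{pmatrix}s_1&0\\0&\|g\|\end{pmatrix}\begin{pmatrix}1&0\\\mp\eta&1\end{pmatrix}.
$$

Its singular values are within factors $1\pm\eta$ of $s_1$ and $\|g\|$. They therefore lie in the ranges required by (2).

We have $\|\beta^\pm\|\le B$, and the levels below $t$ carry no mass. This verifies (2) when $t=\bar s_1$. If $t<\bar s_1$, then $s_1\ge3t$. Let $v$ be the right singular vector of the block with the smaller singular value, which is at most $\|g\|$. The first row of the eigenvector equation for the block's Gram matrix gives

$$
|\langle v,v_1\rangle|\le\frac{\eta\|g\|^2}{s_1^2-\|g\|^2}\le\eta .
$$

Thus $\langle v,\beta^\pm\rangle^2\le B^2\eta^2\le T(t)$, and (2) holds again.

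*Conclusion.* The two parameters are at distance $B\eta$, and the two laws coincide. So for any estimator there is a sign for which $\|\hat\beta-\beta^\pm\|\ge B\eta/2$ with probability at least $1/2$. With probability at least $0.4$, this happens while $(X^\pm,\beta^\pm)$ lies in the class. Averaging over $g$ gives

$$
\mathcal R_\lambda\ge0.1B^2\eta^2\gtrsim\min\{T(t),\ \lambda^2n^2B^2/t^4\}.\qquad∎
$$

## 7. Conclusion

Exact low rank is not needed for PCR to estimate the minimum-norm parameter. The error is governed by four explicit terms, and each has a matching lower bound when $\rho$ is bounded below or $\lambda=1/\rho$. Our lower bounds for the first three use isotropic Gaussian noise. The fourth arises because correlated noise can exactly conceal a shear of the design.

Three questions remain open here. For $\lambda=1$ and $\rho\to0$, our upper and lower confounding terms differ by $\rho^{-2}$, and we do not claim that PCR is optimal when this difference matters. The full lower bound also omits the case $n>p$ with $\bar s_1>\bar s_2$. Finally, we have not extended the out-of-sample prediction theorem of [1] to arbitrary spectra.

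## Appendix A: Concentration Inequalities

All constants in this appendix are absolute.

**Lemma A.1** ([20], after centering). *Let $x$ be a random vector with $\|x\|_{\psi_2}\le K$, and let $F$ be deterministic. For $u\ge1$, with probability at least $1-e^{-u}$,*

$$
\|Fx\|\le CK\big(\|F\|_F+\sqrt u\,\|F\|\big).
$$

This applies in particular to vectors with independent centered coordinates of sub-gaussian norm at most $K$, since these satisfy $\|x\|_{\psi_2}\le CK$.

**Lemma A.2** ([21, Section 2.3.2]). *Let $Y$ be a sum of independent centered $d_1\times d_2$ matrices, each of norm at most $R_0$. Put $d=d_1+d_2$ and*

$$
\varsigma^2=\|\mathbb EYY^T\|\vee\|\mathbb EY^TY\|,\qquad\nu^2=\sup_{\|\Theta\|_F\le1}\mathbb E\langle Y,\Theta\rangle^2 .
$$

*With probability at least $1-2de^{-u}$,*

$$
\|Y\|\le2\varsigma+C\big(\nu^{1/2}\varsigma^{1/2}(\log d)^{3/4}+\nu u^{1/2}+R_0^{1/3}\varsigma^{2/3}u^{2/3}+R_0u\big).
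$$

This is the sharp matrix concentration theorem of [21] applied to the self-adjoint dilation of $Y$, together with the bounds $\|X_{\mathrm{free}}\|\le2\sigma(X)$ and $\sigma_*(X)\le v(X)$ in the notation of that paper. For $d\le n+p$, taking $u=11L$ and using Young's inequality gives $\|Y\|\le C(\varsigma+\nu L^{3/2}+R_0L^2)$ with high probability.

**Lemma A.3** ([22, Theorem 1]). *Let $(E_i)$ be a finite sequence of independent random elements, let $(E_i')$ be an independent copy, and let the measurable functions $f_{il}$ take values in a finite-dimensional normed space. For every $x>0$,*

$$
\mathbb P\Big(\Big\|\sum_{i\ne l}f_{il}(E_i,E_l)\Big\|\ge x\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne l}f_{il}(E_i,E_l')\Big\|\ge x\Big).
$$
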